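# Linear Age of Information Without Tuning: Power Ramping and Its Limits in High-Mobility Poisson Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a high-mobility Poisson network under ALOHA, the age of information (AoI) is known to grow linearly with the node density when the parameters are tuned to that density, and exponentially when they are fixed. In this paper, we study how far the tuning can be dispensed with. We consider Rayleigh fading, fresh samples, and access rules that do not know the density, observe only their own acknowledgements, and restart after each delivery. It is shown that if the transmit power may grow as $t^\beta$ with the age $t$, for any $\beta>0$, then one fixed rule gives a long-run mean AoI linear in the density, from every initial age distribution with finite mean. Conversely, every such rule whose steady-state time-average AoI is linear must use power polynomial in the density. The best steady-state slope of the time-average AoI is $\exp\{(2+o(1))\sqrt{\alpha\ln 2/\beta}\}$ as $\beta\to0$, where $\alpha$ is the path-loss exponent. As $\beta\to\infty$, the optimal normalized slope in the best steady state tends to $e/2$, the limit for tuned rules. If the guarantee must hold in every steady state, the limiting slope lies between $1.77$ and $2.14$, which is still below the slope $e$ of optimally tuned ALOHA.

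## I. Introduction

Monitoring and control in the Internet of Things depend on recent measurements. The *Age of Information* (AoI) quantifies this need as the time since the newest delivered sample was taken [1]. When many links share the spectrum, their AoI is governed by how aggressively they transmit.

On the collision channel, age-aware access rules achieve an AoI linear in the number of nodes [2], [3]. Their thresholds and access probabilities are functions of that number. The self-adaptive scheme in [4] assumes that all nodes know the initial network state.

For Poisson bipolar networks with high mobility, Sun *et al.* [5] optimized the peak AoI of ALOHA over the arrival rate and the access probability. In terms of the normalized density $L$ defined below, and neglecting noise, their optimum is asymptotic to $eL$. With fixed parameters, the AoI is exponential in $L$. Zhao *et al.* [6] later reduced the time-average AoI from $eL$ to $eL/2$ with an age threshold, which is again tuned to $L$. Both models can have more than one steady state.

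The classical way to avoid tuning is backoff. Exponential backoff keeps a constant throughput in a large saturated network [7], but the second moment of the delay diverges. Slower backoff repairs that moment at the expense of throughput [8]–[10]. The time-average AoI depends on both quantities. Poisson networks offer transmit power as a further resource, and random power control [11] and power ramping [12] have been analyzed in such networks. We are not aware of earlier results on whether power can replace knowledge of the density in the AoI scaling law, or on how much power this takes.

In this paper, we answer both questions for rules that restart after each delivery, under the channel and mobility model of [5]. An arbitrarily mild polynomial power ramp restores linear growth. Our main result is a steady-state lower bound on the slope, together with a construction that matches its leading exponent for mild ramps. The bound allows any joint distribution of transmission times and powers, and it holds even in the most favorable steady state. For steep ramps, the loss against tuned rules vanishes in the best steady state, but not in the worst.

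Section II describes the model, and Section III gives the fixed-point equation. Section IV states the results, Section V discusses their scope, and Section VI concludes. The proofs are in the appendices.

## II. System Model and Preliminary Analysis

Transmitters form a Poisson point process of density $\lambda$ in the plane, each with a receiver at distance $R$. Time is slotted, and each transmission carries a fresh sample. As in the high-mobility model of [5], [6], positions are redrawn in every slot. A link therefore sees a new Poisson field of interferers in each slot, independently marked with the current state distribution of a typical link.

### A. Signal-to-Interference-plus-Noise Ratio

Let $P_j\ge0$ be the power of transmitter $j$, with $P_j=0$ for silence. A packet on link $i$ is delivered if

$$\mathrm{SINR}_i=\frac{P_ih_{ii}R^{-\alpha}}{\sum_{j\ne i}P_jh_{ij}d_{ij}^{-\alpha}+\gamma^{-1}}>\theta .$$

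Here $\alpha>2$, $d_{ij}$ is the distance from transmitter $j$ to receiver $i$, and the $h_{ij}$ are unit exponentials, independent over links and slots. Put

$$c=\frac{\pi\theta^{2/\alpha}}{\operatorname{sinc}(2/\alpha)},\qquad L=\lambda cR^2,\qquad K=\theta R^\alpha\gamma^{-1}.$$

We call $w=P^{2/\alpha}$ the *weight* of a transmission. Throughout, $\alpha$ and $K$ are fixed.

### B. Access Rules

A *rule* is the law of a random sequence $(w_t)_{t\ge1}$ of nonnegative weights. After each delivery, the link draws a new independent copy of the sequence. It uses weight $w_t$ in the $t$-th following slot, until its next delivery.

The entries may be arbitrarily dependent. This covers the protocol of [5], age thresholds, backoff that resets upon success, and random power control. A rule is *untuned* if its law does not depend on $\lambda$. It is a *$\beta$-ramp* if $P_t\le t^\beta$ almost surely, that is,

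$$w_t\le t^b,\qquad b=2\beta/\alpha .$$

### C. Performance Metric

The age $A(\tau)$ in slot $\tau$ equals $1$ after a delivery and otherwise increases by one per slot. In a steady state, let $Y$ be the time between deliveries, with $M_1=E[Y]$ and $M_2=E[Y^2]$. By the renewal-reward theorem, the mean peak AoI and the time-average AoI are

$$A_p=M_1,\qquad \bar A=\frac{M_2+M_1}{2M_1}\ge\frac{A_p}{2}. \tag{1}$$

We focus on $\bar A$. Every upper bound on $\bar A$ also bounds $A_p$.

## III. Probability of Successful Transmission

Define the *load* $G$ of a slot as $L$ times the mean weight of a typical link in that slot. The Laplace transform of Poisson interference (see, e.g., [11]) gives the success probability of a transmission of weight $w$:

$$s(w,G)=\exp\{-G/w-Kw^{-\alpha/2}\},\qquad s(0,G)=0 .$$

Since $xe^{-x}\le 1/e$ and $\alpha>2$,

$$s(w,G)\le\frac{w}{eG}\quad(w\ge0),\qquad s(w,G)\ge e^{-(G+K)/w}\quad(w\ge1). \tag{2}$$

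Under a constant load $G$, write

$$S_G(t)=\prod_{i\le t}\bigl(1-s(w_i,G)\bigr),\qquad V_t=\sum_{i\le t}w_i,\qquad C(G)=E\sum_{t\ge1}w_tS_G(t-1).$$

Thus $S_G(t)$ is the probability that $Y>t$ given the weights, and $C(G)=E[V_Y]$ is the mean weight spent per delivery. The functions $M_1$, $M_2$ and $C$ are nondecreasing in $G$.

The mean weight per slot is $C/M_1$. A *steady state* at density $L$ is therefore a load $G\in(0,\infty)$ with $M_1(G)<\infty$ and

$$L=\mathcal L(G):=\frac{G\,M_1(G)}{C(G)}. \tag{3}$$

For ALOHA with arrival rate $\xi$, access probability $q$ and success probability $p=e^{-G-K}$, we have $C=1/p$ and $M_1=1/\xi-1+1/(qp)$. Equation (3) then becomes the fixed-point equation of [5].

**Lemma 1.** *(a) Every steady state of every rule, tuned or not, has $A_p\ge eL$ and $\bar A\ge eL/2$.*

*(b) If $M_1$ and $C$ are finite for all loads, then $\mathcal L$ is continuous. If also all nonzero weights are at least $1$, then every $L\in(0,\mathcal L(G_0)]$ has a steady state with $G\le G_0$.*

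*Proof:* See Appendix A.

Equation (3) may have several roots. Let $A_{\min}(L)$ and $A_{\max}(L)$ be the infimum and supremum of $\bar A$ over them, both infinite if there is none. The best slopes are

$$\kappa_{\min}(\beta)=\inf\ \limsup_{L\to\infty}\frac{A_{\min}(L)}{L},\qquad \kappa_{\max}(\beta)=\inf\ \limsup_{L\to\infty}\frac{A_{\max}(L)}{L},$$

where the infima are over untuned $\beta$-ramps.

## IV. Age of Information Without Tuning

### A. Linear Growth Under a Fixed Rule

The first result does not assume that the network is in a steady state.

**Theorem 1.** *Let $0<\beta\le\alpha/2$. Suppose that a link of age $t$ transmits with probability $\min\{1,9/t\}$ and power $t^\beta$. There is a constant $\kappa=\kappa(\alpha,\beta,K)$ such that, for every $L\ge1$ and every initial age distribution with finite mean,*

$$\limsup_{\tau\to\infty}E[A(\tau)]\le\kappa L .$$

*Proof:* See Appendix B.

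In particular, this rule has no congested regime with exponentially large AoI. The constant given by the proof is crude, and we next find how small the slope can be.

### B. Optimal Slope for Mild Ramps

The following converse places no constraint on the powers.

**Theorem 2.** *For every $\varepsilon>0$ there is $\kappa_0$ such that the following holds for all $\kappa\ge\kappa_0$. Suppose that an untuned rule has, for every sufficiently large $L$, a steady state with $\bar A\le\kappa L$. Then, for all sufficiently large $L$, more than half of the deliveries in that steady state use power at least*

$$L^{(1-\varepsilon)\,4\alpha\ln2/(\ln\kappa)^2}.$$

*Proof:* See Appendix C.

Hence no untuned rule with bounded power has a linear time-average AoI in steady state. The next theorem shows that the constant $4\alpha\ln2$ is sharp.

**Theorem 3.** *As $\beta\to0$,*

$$\exp\Bigl\{(2-o(1))\sqrt{\tfrac{\alpha\ln2}{\beta}}\Bigr\}\le\kappa_{\min}(\beta)\le\kappa_{\max}(\beta)\le O(\beta^{-1/2})\exp\Bigl\{2\sqrt{\tfrac{\alpha\ln2}{\beta}}\Bigr\}.$$

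*Proof:* See Appendix D.

The intuition is as follows. The rule deliberately operates at a large ratio $G/w\approx v$, which costs a factor of about $e^v$ in throughput. In return, raising the weight by the small factor $1+(\ln2)/v$ doubles the success probability. Multiplying the waiting time by $\Gamma$ at each doubling costs a further factor $\Gamma^2$ in $M_2/M_1^2$. The ramp constraint becomes $v\ln\Gamma\ge(\ln2)/b$, and minimizing $v+2\ln\Gamma$ gives the exponent.

### C. Optimal Slope for Steep Ramps

For steep ramps, the choice of steady state matters.

**Theorem 4.** *(a) $\lim_{\beta\to\infty}\kappa_{\min}(\beta)=e/2$.*

*(b) $\kappa_{\max}(\beta)>1.77$ for every $\beta$, and this bound holds even without a power constraint. For all sufficiently large $\beta$, $\kappa_{\max}(\beta)<2.14$.*

*Proof:* See Appendix E.

By (1) and Lemma 1, the steady states in part (a) also approach the optimal peak slope $e$. So if rules are judged by their best steady state, steep untuned ramps approach the noise-free tuned slopes of both [5] and [6]. If they are judged by their worst steady state, they lose at least 30% against $e/2$. They can nevertheless beat the time-average slope $e$ of tuned ALOHA.

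## V. Discussions

*Buffers.* Consider the Bernoulli arrivals and the unit buffer without replacement of [5]. The wait for a packet can be included in the sequence $(w_t)$. A delivered packet has age between $1$ and $Y$, so the time-average AoI lies between $\bar A$ and $\bar A+M_1\le3\bar A$. All our lower bounds therefore hold for any fixed $\xi$, and Theorem 3 holds in full for $\xi=1$. The upper bounds of Theorem 4 use fresh samples.

*Peak AoI.* Theorem 2 has no analogue for the mean peak AoI alone. Let $K<\ln2$, and let each link transmit with unit power at ages $1,2,4,\dots$. Then $M_1$ is finite exactly when $p>1/2$, and $M_2$ is finite exactly when $p>3/4$; compare [8]. As $L\to\infty$, (3) forces $p\downarrow1/2$. Thus $A_p/L=1/(pG)$ stays bounded while $\bar A=\infty$.

*Scope.* The lower bounds concern constant loads. They do not cover oscillating regimes, rules that use a common slot counter, or rules that carry a density estimate across deliveries. We do not prove convergence to a steady state for the rules in Theorems 3 and 4. The exact constant in Theorem 4(b) remains open.

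## VI. Conclusion

In high-mobility Poisson networks, linear AoI does not require tuning to the node density, because any polynomial power ramp suffices. For untuned rules that restart after each delivery, polynomial power is also necessary for a linear steady-state time-average AoI. For mild ramps, the ramp exponent $\beta$ and the best slope $\kappa$ obey $\beta(\ln\kappa)^2\to4\alpha\ln2$.

## Appendix A: Proof of Lemma 1

If $M_1<\infty$, then $Y<\infty$ almost surely, and (2) gives

$$1=E\sum_tS_G(t-1)\,s(w_t,G)\le \frac{C(G)}{eG}.$$

By (3), $M_1/L=C/G\ge e$. Together with (1), this proves (a).

For (b), $M_1$ and $C$ are continuous by dominated convergence, using a larger load for domination. If nonzero weights are at least $1$, then $C\ge1$, so $\mathcal L(G)\to0$ as $G\to0$. The intermediate value theorem completes the proof. ∎

## Appendix B: Proof of Theorem 1

Number the slots from $0$, and let $G_\tau$ be the load in slot $\tau$. By (2), the probability that a typical link delivers in slot $\tau$ is at most its mean weight divided by $eG_\tau$. This ratio equals $1/(eL)$, so

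$$P(A(\tau)=t)\le\frac1{eL},\qquad 1\le t\le\tau .$$

The mean weight at age $t$ is at most $9t^{b-1}$, which is nonincreasing because $b\le1$. Let $n=\lceil eL\rceil$. For $\tau\ge n$,

$$G_\tau\le\frac9e\sum_{t\le n}t^{b-1}+9Ln^{b-1}\le\frac{9n^b}{eb}+\frac{9n^b}{e}\le\frac{9n^b}{b}.$$

Set $t_0=\lceil n(9/b+K)^{1/b}\rceil$. By (2), in any slot $\tau\ge n$, a link of age $i\ge t_0$ delivers with probability at least $9/(ei)\ge3/i$. Since $1-3/i\le(i/(i+1))^3$,

$$P(A(\tau)=t)\le\frac{(t_0/t)^3}{eL},\qquad t_0\le t\le\tau .$$

Similarly, a link of initial age $a$ has no delivery before slot $\tau\ge t_0$ with probability at most $((a+t_0)/(a+\tau))^3$. Therefore

$$E[A(\tau)]\le t_0+\frac{t_0^2}{eL}+E\left[\frac{(A(0)+t_0)^3}{(A(0)+\tau)^2}\right].$$

The last term tends to zero by dominated convergence, and $t_0=O(L)$ for $L\ge1$. ∎

## Appendix C: Proof of Theorem 2

Call $(L,G)$ *$H$-good* if $G$ is a steady state at $L\ge3$ with $\bar A\le e^HL/2$. By (1), (3) and Lemma 1, such a pair satisfies

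$$M_2\le e^HLM_1,\qquad e\le\frac{M_1}{L}=\frac CG\le e^H. \tag{4}$$

We show that a bounded range of $\ln G$ can serve only a bounded range of $\ln L$. Fix $B\ge2$ and an integer $m\ge2$, and put

$$\delta=\frac1m,\qquad \eta=\ln\frac{2}{1+e^{-B}}.$$

For $v\ge B$, write $G_-=G(1-\eta/v)$ and $G_+=G(1+B/v)$.

**Lemma 2.** *If $V_t\le Ge^v/(4v)$, then $S_G(t)^2\le4S_{G_-}(t)S_{G_+}(t)$.*

*Proof:* Consider a slot up to time $t$ with weight $w>0$. Let $y=G/(vw)$ and $s=s(w,G)\le e^{-vy}$. The success probabilities at $G_-$ and $G_+$ are $s_-=se^{\eta y}$ and $s_+=se^{-By}$. Expanding gives

$$(1-s_-)(1-s_+)-(1-s)^2=s\Bigl[(1-s)\bigl(1-e^{-(B-\eta)y}\bigr)-\bigl(1-e^{-By}\bigr)\bigl(e^{\eta y}-1\bigr)\Bigr].$$

Suppose that $y\le1$. We have $1-s\ge1-e^{-By}$ because $v\ge B$. The convex function $e^{\eta y}+e^{-(B-\eta)y}$ equals $2$ at $y=0$ and at $y=1$, so $1-e^{-(B-\eta)y}\ge e^{\eta y}-1$. Hence $(1-s)^2\le(1-s_-)(1-s_+)$.

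Suppose that $y>1$. Since $v-\eta\ge1$,

$$s_+\le s_-\le e^{-(v-\eta)y}\le\frac{e^{-(v-\eta)}}{y}\le\frac{2ve^{-v}w}{G}.$$

These bounds sum to at most $1/2$ over all such slots. The products of $1-s_-$ and of $1-s_+$ over these slots are thus each at least $1/2$. Multiplying over all slots proves the lemma. ∎

**Lemma 3.** *Let $H$ be large enough in terms of $m$ and $B$. For every $H$-good pair $(L,G)$ there is $v\in[2\delta H,2H]$ such that*

$$M_1(G)^2\le e^{\delta H}M_2(G_-)\,\min\Bigl\{1,\ e^{2\delta H-v}\,\frac{C(G_+)}{G}\Bigr\}. \tag{5}$$

*Proof:* Quantities without an argument are evaluated at $G$. In the sum $M_1=\sum_{t\ge0}E[S_G(t)]$, each of the following parts is at most $M_1/4$.

1) The terms with $t<M_1/8$ contribute at most $M_1/8+1$, and $M_1\ge3e>8$.

2) The terms with $t\ge t_1:=4e^HM_1$ contribute at most $E[Y;Y>t_1]\le M_2/t_1\le L/4$.

3) The part on which $V_t>16e^HG$ contributes, by the Cauchy–Schwarz and Markov inequalities and (4), at most

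$$E[Y;V_Y>16e^HG]\le\Bigl(\frac{M_2\,C}{16e^HG}\Bigr)^{1/2}\le\frac{M_1}{4}.$$

The sum of $1/t$ over $M_1/8\le t<t_1$ is at most $2H$. So some $t\ge1$ satisfies

$$t\,E[S_G(t);V_t\le16e^HG]\ge\frac{M_1}{8H}.$$

For large $H$, the event $\{V_t\le16e^HG\}$ is covered by $F_1=\{V_t\le Ge^{\delta H}\}$ and

$$F_k=\{Ge^{(k-1)\delta H}<V_t\le Ge^{k\delta H}\},\qquad 2\le k\le m+1 .$$

Choose $k$ with $t\,E[S_G(t);F_k]\ge M_1/(8H(m+1))$, and set $v=(k+1)\delta H$. For large $H$, Lemma 2 applies on $F_k$. The Cauchy–Schwarz inequality then gives

$$M_1^2\le256H^2(m+1)^2\cdot t^2E[S_{G_-}(t)]\cdot E[S_{G_+}(t);F_k].$$

The first factor is at most $e^{\delta H}$ for large $H$. The second is at most $M_2(G_-)$ by Markov's inequality.

The third factor is at most $1$, and also at most $e^{-(k-1)\delta H}C(G_+)/G$. For $k\ge2$, the latter bound is Markov's inequality at load $G_+$, since $V_Y\ge V_t$ on $\{Y>t\}$. For $k=1$, it follows from $C(G_+)\ge C(G)\ge G$. As $(k-1)\delta H=v-2\delta H$, (5) follows. ∎

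**Lemma 4.** *For every $\varepsilon>0$ there is $H_0$ such that the following holds for all $H\ge H_0$, every rule and every real $a$. At most $(1+\varepsilon)H^2/(8\ln2)$ integers $j$ admit an $H$-good pair $(e^j,G_j)$ with $\ln G_j\in[a,a+1]$.*

*Proof:* Choose one $G_j$ for each such $j$. By (4), $\ln C(G_j)\in[a+1,a+1+H]$. Partition this range into $m$ intervals of length $\delta H$, and classify the indices accordingly. Since $C$ is nondecreasing, the convex hulls of the points $\ln G_j$ of different classes are disjoint. Their total length is at most $1$.

Fix a class with hull $I$. For large $H$ there is $u\ge0$ such that

$$u\le\ln\frac{C(G)}{G'}\le u+2\delta H\qquad\text{whenever }\ln G,\ \ln G'\in I .$$

Take $j$ in the class, and apply Lemma 3 at $G=G_j$ to obtain $v$ and $G_\pm$. Let $i$ be any index of the class with $G_-\le G_i\le G_j$. By (4),

$$M_1(G_j)\ge e^{j+u},\qquad M_2(G_-)\le M_2(G_i)\le e^{H+2i+u+2\delta H}.$$

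Also, $M_1(G_i)\le M_1(G_j)$ implies $i-j\le2\delta H$. We distinguish two cases.

1) If $\ln G_+\in I$, the second bound in (5) gives $2(j-i)\le(1+7\delta)H-v$. The number of such indices $i$ is then at most $((1+12\delta)H-v)/2$.

2) Otherwise, the first bound in (5) gives $2(j-i)\le(1+3\delta)H$.

In either case there are at most $4H$ such indices.

Now start from the largest $G_j$ in the class, remove all these indices $i$, and repeat from the largest remaining load. Every step except the last moves the starting point down within $I$ by at least $\eta/v\ge\eta/(2H)$.

A step in case 2 starts within $B/v\le B/(2\delta H)$ of the top of $I$. There are thus at most $B/(\delta\eta)+1$ such steps. Together with the last step, they remove $O_{m,B}(H)$ indices.

Each other step removes at most

$$\frac{(1+12\delta)H-v}{2}\le\frac{\eta}{v}\cdot\frac{(1+12\delta)^2H^2}{8\eta}$$

indices, and the values $\eta/v$ of these steps sum to at most $|I|$. Summing over the classes bounds the number of indices by

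$$\frac{(1+12\delta)^2H^2}{8\eta}+O_{m,B}(H).$$

Since $\eta\to\ln2$ as $B\to\infty$, it suffices to take $m$ and $B$ large, and then $H_0$ large. ∎

We now prove the theorem. Let $H=\ln(2\kappa)\ge\max\{H_0,3\}$. Let $G(L)$ be the given steady state, defined for $L\ge e^{j_0}$, where $j_0\ge2$.

If $L'\ge e^HL$, then (4) gives $M_1(G(L'))>M_1(G(L))$, and so $G(L')>G(L)$. Hence every integer $j\in[j_0+H,\ln L-H]$ has $G(e^{j_0})<G(e^j)<G(L)$. Covering this range of $\ln G$ by unit intervals and applying Lemma 4 yields

$$\ln G(L)\ge\frac{8\ln2}{(1+\varepsilon)H^2}\,\ln L-O(1),\qquad L\to\infty . \tag{6}$$

If $w\le G/(2H)$, then $s(w,G)\le2He^{-2H}w/G$. Consequently

$$P\Bigl(w_Y\le\frac{G}{2H}\Bigr)\le2He^{-2H}\,\frac CG\le2He^{-H}<\frac12. \tag{7}$$

More than half of the deliveries therefore use power above $(G(L)/(2H))^{\alpha/2}$. The theorem follows from (6), because $1/(1+\varepsilon)>1-\varepsilon$ and $H/\ln\kappa\to1$ as $\kappa\to\infty$. ∎

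## Appendix D: Proof of Theorem 3

*Lower bound.* Suppose that $\kappa_{\min}(\beta)<e^H/2$ with $H\ge\max\{H_0,3\}$. Then some untuned $\beta$-ramp has an $H$-good steady state at every large $L$.

Since $P(Y\le2M_1)\ge1/2$, (7) shows that $Y\le2M_1$ and $w_Y>G/(2H)$ hold together with positive probability. The ramp constraint then gives $G/(2H)<(2e^HL)^b$. Comparing with (6) as $L\to\infty$, we obtain

$$b\ge\frac{8\ln2}{(1+\varepsilon)H^2}.$$

For small $\beta$, the choice $H^2=4\alpha\ln2/((1+2\varepsilon)\beta)$ is admissible and violates this inequality. Hence $\kappa_{\min}(\beta)\ge e^H/2$ for this $H$. As $\varepsilon$ is arbitrary, the lower bound follows.

*Upper bound.* Let $v=\sqrt{\alpha\ln2/\beta}$, and assume $v\ge2$. Set

$$r=\Bigl(1-\frac{\ln2}{v}\Bigr)^{-1}\le2,\qquad \Gamma=\lceil r^{1/b}\rceil\ge2,\qquad N=\lceil e^{v+K}\ln(2\Gamma^2)\rceil .$$

In stage $n=0,1,\dots$, the link transmits with weight $r^n$ in slots $N\Gamma^n+1,\dots,N\Gamma^n+N$. It is silent in all other slots. This is an untuned $\beta$-ramp, since $r^n\le\Gamma^{nb}$.

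Fix $G$. Let $s_n=s(r^n,G)$, and let $\pi_n=\prod_{i<n}(1-s_i)^N$ be the probability of reaching stage $n$. Let $n_*$ be the first $n\ge0$ with $G/r^n<v$.

For $n<n_*$ we have $G/r^n-G/r^{n+1}\ge\ln2$. Thus $s_{n+1}\ge2s_n$, and $1-s_{n+1}\le(1-s_n)^2$. For $n\ge n_*$ we have $s_n\ge e^{-v-K}$. It follows that

$$\pi_n\le\pi_{n-1}^2\quad(1\le n\le n_*),\qquad \pi_{n+1}\le\frac{\pi_n}{2\Gamma^2}\quad(n\ge n_*). \tag{8}$$

Put $\sigma=\sum_n\Gamma^n\pi_n\in[1,\infty)$. A cycle that ends in stage $n$ has $N\Gamma^n<Y\le2N\Gamma^n$. Since $\Gamma^n\ge\frac12\sum_{i\le n}\Gamma^i$, we get $M_1\ge N\sigma/2$. By (8),

$$M_2\le4N^2\sum_n\Gamma^{2n}\pi_n\le8N^2\sum_{n\le n_*}\Gamma^{2n}\pi_n\le8N^2(1+\Gamma^2\sigma^2)\le64\Gamma^2M_1^2 .$$

If $G\ge v$, then $r^{n_*}\le2G/v$, and (8) also gives

$$C\le N\sum_nr^n\pi_n\le Nr^{n_*}\Bigl(\frac v{\ln2}+1\Bigr)\le4NG .$$

Thus $\mathcal L(G)\ge M_1(G)/(4N)\to\infty$ as $G\to\infty$. By Lemma 1, a steady state exists for every $L$.

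For $L>M_1(v)/e$, every steady state has $G\ge v$, and so

$$\bar A\le\frac{M_2}{M_1}\le64\Gamma^2L\,\frac CG\le256N\Gamma^2L .$$

Finally, $1/b=v^2/(2\ln2)$ gives $\ln\Gamma=v/2+O(1)$, whence $N\Gamma^2=O(ve^{2v})$. ∎

## Appendix E: Proof of Theorem 4

Both constructions use the following timing. Given $\varepsilon\in(0,0.1)$ and an integer $N$, let $\Gamma=1+\varepsilon$ and $T=(N+1)/\varepsilon$. Stage $n\ge0$ consists of the first $N$ slots in $(T\Gamma^n,T\Gamma^{n+1}]$, and the link is silent outside the stages. If the weight in stage $n$ is at most $r^{n+1}$, the rule is a $\beta$-ramp whenever $b\ge\ln r/\ln\Gamma$.

*Part (a).* The lower bound is Lemma 1. For the upper bound, use weight $r^n$ in stage $n$, where $r=N^2$. By (2), the success probability tends to $1$ along the stages, so $M_1$, $M_2$ and $C$ are finite at every load.

Consider the load $G=r^n$ for large $n$. From stage $n$ on, each transmission succeeds with probability at least $1/((1+\varepsilon)e)\ge1/3$. Stage $n+i$ is therefore reached with probability at most $\zeta^i$, where $\zeta=(2/3)^N$. A delivery before stage $n$ has probability at most $N\sum_{i\ge1}e^{-r^i}$. For $N$ large in terms of $\varepsilon$, we obtain

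$$\frac CG\le\frac N{r-1}+(1+\varepsilon)e+N\sum_{i\ge1}(r\zeta)^i\le(1+2\varepsilon)e,$$

$$M_1\ge(1-\varepsilon)T\Gamma^n,\qquad M_2\le T^2\Gamma^{2n+2}\sum_{i\ge0}(\Gamma^2\zeta)^i\le T^2\Gamma^{2n+3}.$$

Hence $\mathcal L(r^n)\ge\ell_n:=(1-\varepsilon)T\Gamma^n/((1+2\varepsilon)e)$.

Given a large $L$, choose $n$ with $\ell_{n-1}<L\le\ell_n$. Lemma 1 provides a steady state $G\le r^n$. It satisfies $M_1(G)\ge eL$ and $M_2(G)\le M_2(r^n)\le(1+O(\varepsilon))(eL)^2$. By (1), $\bar A\le(1+O(\varepsilon))eL/2+1/2$. Letting $\varepsilon\to0$ proves (a).

*Part (b), upper bound.* We borrow the randomly shifted geometric sequence used in online bidding [13]. Take $N=1$, and use weight $2^{n+U}$ in stage $n$, where $U$ is uniform on $[0,1)$ and is drawn once per cycle. Substituting $w=2^{n+U}$ gives

$$C(G)=\frac1{\ln2}\int_1^\infty\prod_{1\le j\le\log_2w}\bigl(1-s(2^{-j}w,G)\bigr)\,dw .$$

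For $w\ge16$, keep the first four factors, apply (2), and put $y=2(G+K)/w$. Then

$$C(G)\le\frac{15+2(G+K)J}{\ln2},\qquad J=\int_0^\infty\prod_{j=0}^3\bigl(1-e^{-2^jy}\bigr)\frac{dy}{y^2}.$$

Let $d(k)$ be the binary digit sum of $k$. Expanding the product, integrating by parts and using Frullani's integral gives

$$J=\sum_{k=1}^{15}(-1)^{d(k)}k\ln k<1.478 .$$

Let $G\ge\max\{1,K\}$ and $n_0=\lceil\log_2G\rceil$, and let $\nu$ be the stage of delivery. For $i\ge0$,

$$P(\nu\ge n_0+i)\le(1-e^{-2})^i,\qquad P(\nu=n_0-i)\le\exp\{-2^{i-2}\}.$$

These bounds are uniform in $G$ and $\varepsilon$. Since $Y\in(T\Gamma^\nu,T\Gamma^{\nu+1}]$, it follows that $M_2/M_1^2=1+O(\varepsilon)$ as $\varepsilon\to0$, uniformly in such $G$.

As in Appendix D, $\mathcal L(G)\to\infty$, so steady states exist. Their loads tend to infinity with $L$, because $M_1(G)\ge eL$. By (1) and (3), each of them satisfies

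$$\frac{\bar A}{L}\le(1+O(\varepsilon))\frac J{\ln2}+o(1).$$

Since $J/\ln2<2.133$, a small $\varepsilon$ gives the claim.

*Part (b), lower bound.* Suppose that for every $L\ge L_0$ a steady state exists and all steady states have $\bar A\le\kappa L$. By (6), their loads are unbounded. Thus $M_1$ and $C$ are finite everywhere, and $\mathcal L$ is continuous.

Choose a load $a$ with $\mathcal L(a)>L_0$ and $M_1(a)>2\kappa L_0$. No $G\ge a$ has $\mathcal L(G)=L_0$, since that would imply $M_1(G)\le2\kappa L_0$. By continuity, every $G\ge a$ is a steady state at some density above $L_0$. Hence

$$C(G)\le2\kappa G,\qquad G\ge a. \tag{9}$$

We average (9) over $\ln G$, as in lower bounds for online bidding [13]. Let $X_t$ be independent unit exponentials, independent of the weights. Set $Z_0=a$ and $Z_t=\max\{Z_{t-1},w_tX_t\}$. For $G\ge a$, the probability that $Z_t\le G$ given the weights is at most $S_G(t)$. Therefore $Z_t\to\infty$ almost surely, and

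$$C(G)\ge E\sum_tw_t\mathbf 1\{Z_{t-1}\le G\}.$$

For $z>a$, this and (9) give

$$E\sum_t\frac{w_t}{Z_{t-1}}\mathbf 1\{Z_{t-1}\le z\}\le\int_a^z\frac{C(G)}{G^2}\,dG+\frac{C(z)}z\le2\kappa\Bigl(\ln\frac za+1\Bigr).$$

Let $E_1(x)=\int_x^\infty e^{-y}\,dy/y$ and $\mu=\max_{x>0}xE_1(x)$. Given the weights and $X_1,\dots,X_{t-1}$, the mean of $\ln(Z_t/Z_{t-1})$ is $E_1(Z_{t-1}/w_t)\le\mu w_t/Z_{t-1}$. The increments with $Z_{t-1}\le z$ sum to at least $\ln(z/a)$. Thus

$$\ln(z/a)\le2\kappa\mu\bigl(\ln(z/a)+1\bigr),$$

and letting $z\to\infty$ gives $\kappa\ge1/(2\mu)$.

It remains to bound $\mu$. The derivative of $xE_1(x)$ is $E_1(x)-e^{-x}$, which decreases on $(0,1)$ and is negative on $[1,\infty)$. Since $E_1(0.436)<0.646<e^{-0.436}$, the maximizer $x_*$ is below $0.436$. Therefore $\mu=x_*e^{-x_*}<0.282$, and $\kappa>1.773$. ∎
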